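\documentclass[11pt,leqno]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newcommand\ket[1]{|#1\rangle}
\newcommand\bra[1]{\langle#1|}
\newcommand\h{\mathcal{H}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem*{remark}{Remark}

\begin{document}

\title{A Short Proof that Generating Classical Correlations\\
from a Given Seed is NP-hard}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Alice and Bob hold one copy of a finite-dimensional bipartite state, the
\emph{seed}, and wish to sample a prescribed joint distribution exactly,
without communicating. Chen, Lin, Lin, Wei and Yao proved that it is NP-hard to
decide whether this is possible, even for pure seeds. Their proof determines
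the structure of all local measurements that yield a shared random bit. We keep
their reduction and replace this analysis by one observation: Bob's outcome
splits Alice's reduced state into two orthogonal parts, and therefore splits
its eigenvalues into two groups. The resulting proof takes two paragraphs. It
does not use purity, so it also gives their hardness theorem for classical
seeds. When the number of outcomes is part of the input, it shows that both
problems are strongly NP-hard. We also derive their characterization of pure
seeds by diagonal forms of positive semi-definite factorizations from a
standard change of variables.
\end{abstract}

\section{Introduction}

A \emph{classical correlation} is a joint probability distribution
$P=[P(x,y)]_{x,y}$ on a pair of finite sets. Two separated parties who want to
sample from $P$, with Alice producing $x$ and Bob producing $y$, must draw all
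the dependence between their outputs from a \emph{seed} shared in advance. The
seed may be a quantum state or another classical correlation. The smallest
possible size of a seed is governed by the nonnegative rank of $P$ in the
classical case, and by its positive semi-definite (PSD) rank in the quantum
case \cite{Zha12,JSWZ13}.

Chen, Lin, Lin, Wei and Yao \cite{CLLWY23} asked whether a \emph{given} seed
generates a given $P$. Their main theorem says that this problem is NP-hard
already for pure seeds. They reduce from $\mathsf{PARTITION}$ by showing that a
pure state yields a shared uniform bit if and only if some of its squared
Schmidt coefficients sum to $1/2$. The ``if'' direction is immediate. All the
work lies in the converse, which must account for arbitrary measurements and
for repeated Schmidt coefficients.

Their proof of the converse solves for the measurements. Let $A$ and $B^T$ be
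the two parties' operators for the first outcome, and let $\Lambda$ be the
diagonal matrix of Schmidt coefficients. They derive four matrix equations and
invert $\Lambda$ to get $B=\Lambda^{-1}A\Lambda=\Lambda A\Lambda^{-1}$. They
then show that $A=B$, that $A$ is block diagonal over the eigenspaces of
$\Lambda$, and that each block is a projector. Finally they read a subset off
the ranks of the blocks.

None of these steps is needed if one looks at states instead of measurements.
Alice's reduced state is a sum $\sigma_1+\sigma_2$, with one term for each
outcome of Bob. Since she can tell his outcome with certainty,
$\sigma_1\sigma_2=0$. The nonzero eigenvalues of $\sigma_1$ are then the
required subset.

\section*{Contributions}

\begin{itemize}
\item We give a short, self-contained proof of the main theorem of
\cite{CLLWY23}, in the same model and with the same fixed $2\times2$ target
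(Theorem~\ref{thm:pure}). It inverts no matrix, proves no structure theorem for
the measurements, and needs no separate treatment of repeated eigenvalues.

\item We record a direct proof, without purifications, of their criterion in
terms of PSD factorizations (Theorem~\ref{thm:psd}). The change of variables
used for it is known.

\item We show that the proof of Theorem~\ref{thm:pure} also covers classical
seeds (Theorem~\ref{thm:classical}). In \cite{CLLWY23} this case takes two
further arguments. With the number of outcomes as part of the input, the same
proof gives strong NP-hardness for both kinds of seed
(Corollary~\ref{cor:strong}).
\end{itemize}

\section*{Related work}

The statements of Theorems~\ref{thm:pure}, \ref{thm:psd} and
\ref{thm:classical}, and the instances used in the two reductions from
$\mathsf{PARTITION}$, are due to \cite{CLLWY23}. We know of no other proof of
their hardness theorems. Their quantitative necessary conditions and their
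numerical algorithm are not revisited here.

Perfectly correlated outcomes have a longer history. The classical case goes
back to G\'acs and K\"orner \cite{GK73}. Ozawa \cite{Oza05} described perfectly
correlated observables on a pure state through its Schmidt decompositions.
Man\v{c}inska \cite[Lemma~2]{Man15} showed that perfectly correlated
measurements on a state of full Schmidt rank are projective and commute with
the reduced state. Related arguments appear in the study of maximal correlation
\cite{Bei13} and of synchronous correlations \cite{PSSTW16}. Man\v{c}inska's
lemma could replace the middle of the proof in \cite{CLLWY23}, but the analysis
of the measurements would then only move into the proof of that lemma.

The ingredient we use instead is the textbook fact that perfectly
distinguishable states have orthogonal supports. Applying it to the states left
by a distant measurement is also a known idea, used for example by Cubitt,
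Leung, Matthews and Winter in zero-error communication \cite{CLMW10}. Our
contribution is to notice that this fact alone, which we reprove in one line,
carries the reduction. The change of variables in Theorem~\ref{thm:psd} is
standard in conic descriptions of quantum correlations; see Sikora and
Varvitsiotis \cite{SV17}. It also appears inside the hardness proof of
\cite{CLLWY23}.

\section*{Preliminaries}

All Hilbert spaces are finite-dimensional, and $[n]=\{1,\dots,n\}$. For PSD
matrices $M$ and $N$,
\begin{equation}\label{eq:zero}
\tr(MN)=0\quad\Longrightarrow\quad MN=NM=0,
\end{equation}
because $\tr(MN)$ is the squared Frobenius norm of $M^{1/2}N^{1/2}$.

A local operation with a classical output, including any ancillas and private
randomness, is described by a POVM, that is, a family of PSD matrices summing
to $I$. A state $\rho$ on $\h_A\otimes\h_B$ therefore \emph{generates} $P$ when
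there are POVMs $\{A_x\}$ and $\{B_y\}$ such that
$P(x,y)=\tr((A_x\otimes B_y)\rho)$ for all $x,y$. In this situation, Alice's
unnormalized \emph{conditional state} given Bob's outcome $y$ is
$\sigma_y=\tr_B((I\otimes B_y)\rho)$. It is PSD, since
$\bra v\sigma_y\ket v=\tr((\ket v\bra v\otimes B_y)\rho)\ge0$. Writing
$\rho_A=\tr_B\rho$, we have directly from the definition
\begin{equation}\label{eq:cond}
\sum_y\sigma_y=\rho_A,\qquad \tr(A_x\sigma_y)=P(x,y),\qquad
\tr\sigma_y=\sum_xP(x,y).
\end{equation}

In suitable local bases a pure state reads
$\ket\psi=\sum_{i=1}^r\sqrt{\lambda_i}\ket i\ket i$, where the
$\sqrt{\lambda_i}$ are its Schmidt coefficients. Its reduced state is
$\rho_A=\sum_i\lambda_i\ket i\bra i$. As in \cite{CLLWY23}, a pure seed is
specified by rational numbers $\lambda_1,\dots,\lambda_r$. A correlation is
specified by its rational entries.

The problem $\mathsf{PARTITION}$ (called $\mathsf{SUBSET}$-$\mathsf{SUM}$ in
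\cite{CLLWY23}) asks, for positive integers $a_1,\dots,a_r$ written in binary,
whether $\sum_{i\in S}a_i=\frac12\sum_{i}a_i$ for some $S\subseteq[r]$. It is
NP-complete \cite{Kar72}.

\section{The case of a pure seed}

\subsection{The computational complexity}

\begin{theorem}[{\cite[Theorem~2.1]{CLLWY23}}]\label{thm:pure}
It is NP-hard to decide whether a given pure state generates a given
correlation $P$, even when $P$ is fixed to be $\diag(\frac12,\frac12)$.
\end{theorem}

\begin{proof}
Given an instance $a_1,\dots,a_r$ of $\mathsf{PARTITION}$, compute
$\lambda_i=a_i/\sum_ka_k$ in polynomial time, and take the seed
$\sum_i\sqrt{\lambda_i}\ket i\ket i\in\mathbb C^r\otimes\mathbb C^r$. If
$\sum_{i\in S}\lambda_i=\frac12$, the parties generate $P$ by each measuring
$i$ and reporting whether $i\in S$.

Conversely, suppose that $\{A_1,A_2\}$ and $\{B_1,B_2\}$ generate $P$, and let
$\sigma_1,\sigma_2$ be Alice's conditional states. The outcomes never differ,
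so $\tr(A_1\sigma_2)=\tr(A_2\sigma_1)=0$. By \eqref{eq:zero} and $A_1+A_2=I$,
\[
\sigma_1\sigma_2=\sigma_1(A_1\sigma_2)+(\sigma_1A_2)\sigma_2=0 .
\]
Hermitian matrices with product zero commute, so in some orthonormal basis
$\sigma_1=\diag(s_1,\dots,s_r)$ and $\sigma_2=\diag(t_1,\dots,t_r)$, with
$s_it_i=0$. The numbers $s_i+t_i$ are the eigenvalues of
$\sigma_1+\sigma_2=\rho_A$, so we may order the basis to have
$s_i+t_i=\lambda_i$. Each $s_i$ is now either $0$ or $\lambda_i$, and
$\sum_is_i=\tr\sigma_1=\frac12$. Hence $S=\{i:s_i\neq0\}$ solves the instance.
\end{proof}

\begin{remark}
The theorem also holds if the seed must be specified by rational amplitudes.
Put $N=\sum_ka_k$. Every power of two is a square or a sum of two equal
squares, so the binary expansion of $a_iN$ gives $O(\log N)$ integers $m_{ij}$
with $\sum_jm_{ij}^2=a_iN$. The state
$\frac1N\sum_{i,j}m_{ij}\ket i\otimes\ket{i,j}$ has the same squared Schmidt
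coefficients $a_i/N$ as the seed above.
\end{remark}

\subsection{The criterion by PSD factorizations}

The second theorem of \cite{CLLWY23} describes all correlations that a pure
seed generates. It is obtained there by classifying the Schmidt coefficients of
the purifications of the target. It can also be read off the formula for the
outcome probabilities.

\begin{theorem}[{\cite[Theorem~2.2]{CLLWY23}}]\label{thm:psd}
Let $\ket\psi$ have Schmidt coefficients
$\sqrt{\lambda_1},\dots,\sqrt{\lambda_r}$, and put
$\Lambda=\diag(\sqrt{\lambda_1},\dots,\sqrt{\lambda_r})$. Then $\ket\psi$
generates $P$ if and only if there are $r\times r$ PSD matrices $C_x,D_y$ with
\[
P(x,y)=\tr(C_xD_y)\quad\text{for all }x,y,\qquad
\sum_xC_x=\sum_yD_y=\Lambda .
\]
\end{theorem}

\begin{proof}
We may assume that every $\lambda_i$ is positive: if $\lambda_i=0$, PSD
matrices summing to $\Lambda$ vanish in row and column $i$. We may also assume
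that both local spaces are $\mathbb C^r$, since POVMs can be compressed to the
span of the Schmidt vectors, or extended from it, without changing any
probability. Now
\[
C_x=\Lambda^{1/2}A_x\Lambda^{1/2},\qquad D_y=\Lambda^{1/2}B_y^T\Lambda^{1/2}
\]
define bijections from POVMs to PSD families summing to $\Lambda$, and
\[
\bra\psi A_x\otimes B_y\ket\psi
=\sum_{i,j}\sqrt{\lambda_i\lambda_j}\,A_x(i,j)B_y(i,j)
=\tr(\Lambda A_x\Lambda B_y^T)=\tr(C_xD_y).\qedhere
\]
\end{proof}

\section{The case of a mixed seed}

\subsection{A necessary condition for diagonal targets}

The converse in Theorem~\ref{thm:pure} used nothing about the seed except the
eigenvalues of $\rho_A$. It also works for any number of outcomes.

\begin{proposition}\label{prop:split}
Let $\rho$ be a bipartite state, pure or mixed, and let
$\lambda_1,\dots,\lambda_r$ be the eigenvalues of $\rho_A$, listed with
multiplicity. If $\rho$ generates $\diag(p_1,\dots,p_n)$, then $[r]$ is a
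disjoint union of sets $S_1,\dots,S_n$ with $\sum_{i\in S_y}\lambda_i=p_y$ for
every $y$.
\end{proposition}

\begin{proof}
By \eqref{eq:zero} and \eqref{eq:cond}, $A_x\sigma_y=\sigma_yA_x=0$ for
$x\ne y$. If $y\ne z$, every $x$ differs from $y$ or from $z$, so
$\sigma_y\sigma_z=\sum_x\sigma_yA_x\sigma_z=0$. The $\sigma_y$ thus have a
common orthonormal eigenbasis, which we order so that
$\sum_y\sigma_y=\diag(\lambda_1,\dots,\lambda_r)$. For each $i$, at most one
$\sigma_y$ has a nonzero $i$-th diagonal entry, and that entry equals
$\lambda_i$. Put $i$ in the corresponding $S_y$, or in $S_1$ if $\lambda_i=0$.
Then $\sum_{i\in S_y}\lambda_i=\tr\sigma_y=p_y$.
\end{proof}

\subsection{When the seed is classical}

A classical seed $P'$ is identified with the state
$\sum_{i,j}P'(i,j)\ket i\bra i\otimes\ket j\bra j$, and classical local
operations are the diagonal POVMs. In \cite{CLLWY23}, hardness for such seeds
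is proved by first simulating quantum operations with classical ones and then
analyzing stochastic matrices. Neither step is needed now.

\begin{theorem}[{\cite[Section~3.2]{CLLWY23}}]\label{thm:classical}
It is NP-hard to decide whether a given classical seed generates
$\diag(\frac12,\frac12)$. This holds both for quantum and for classical local
operations.
\end{theorem}

\begin{proof}
Repeat the proof of Theorem~\ref{thm:pure} with the classical seed
$P'=\diag(\lambda_1,\dots,\lambda_r)$. The protocol in the first paragraph is
classical, and the second paragraph applies because $\rho_A$ is unchanged.
\end{proof}

\subsection{Strong NP-hardness}

Since $\mathsf{PARTITION}$ has a pseudo-polynomial algorithm, the reductions
above depend on the numbers being written in binary. Allowing more outcomes
removes this dependence.

\begin{corollary}\label{cor:strong}
Let $n$ be part of the input. For pure seeds, and also for classical seeds, it
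is NP-hard to decide whether the seed generates the $n\times n$ correlation
$\diag(\frac1n,\dots,\frac1n)$, even if all numerators and denominators are
written in unary.
\end{corollary}

\begin{proof}
An instance of $3$-$\mathsf{PARTITION}$ consists of positive integers
$T,a_1,\dots,a_{3n}$ with $T/4<a_i<T/2$ and $\sum_ia_i=nT$. It asks whether the
$a_i$ can be divided into $n$ groups of sum $T$, and it is NP-complete even for
unary input \cite{GJ79}. Put $\lambda_i=a_i/(nT)$, and take either the pure
seed $\sum_i\sqrt{\lambda_i}\ket i\ket i$ or the classical seed
$\diag(\lambda_1,\dots,\lambda_{3n})$. If the groups exist, each party measures
$i$ and outputs the label of its group. Conversely, if the seed generates the
target, Proposition~\ref{prop:split} provides the groups.
\end{proof}

\begin{thebibliography}{CLMW10}

\bibitem[Bei13]{Bei13}
Salman Beigi.
\newblock A new quantum data processing inequality.
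\newblock {\em Journal of Mathematical Physics}, 54(8):082202, 2013.

\bibitem[CLL$^+$23]{CLLWY23}
Zhenyu Chen, Lijinzhi Lin, Xiaodie Lin, Zhaohui Wei, and Penghui Yao.
\newblock The generations of classical correlations via quantum schemes.
\newblock arXiv:2304.12690, 2023. Numbering refers to the version of May 2024.

\bibitem[CLMW10]{CLMW10}
Toby~S. Cubitt, Debbie Leung, William Matthews, and Andreas Winter.
\newblock Improving zero-error classical communication with entanglement.
\newblock {\em Physical Review Letters}, 104:230503, 2010.

\bibitem[GJ79]{GJ79}
Michael~R. Garey and David~S. Johnson.
\newblock {\em Computers and Intractability: A Guide to the Theory of
NP-Completeness}.
\newblock W.~H. Freeman, 1979.

\bibitem[GK73]{GK73}
Peter G\'acs and J\'anos K\"orner.
\newblock Common information is far less than mutual information.
\newblock {\em Problems of Control and Information Theory}, 2:149--162, 1973.

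\bibitem[JSWZ13]{JSWZ13}
Rahul Jain, Yaoyun Shi, Zhaohui Wei, and Shengyu Zhang.
\newblock Efficient protocols for generating bipartite classical distributions
and quantum states.
\newblock {\em IEEE Transactions on Information Theory}, 59(8):5171--5178, 2013.

\bibitem[Kar72]{Kar72}
Richard~M. Karp.
\newblock Reducibility among combinatorial problems.
\newblock In {\em Complexity of Computer Computations}, pages 85--103. Plenum
Press, 1972.

\bibitem[Man15]{Man15}
Laura Man\v{c}inska.
\newblock Maximally entangled states in pseudo-telepathy games.
\newblock arXiv:1506.07080, 2015.

\bibitem[Oza05]{Oza05}
Masanao Ozawa.
\newblock Quantum perfect correlations.
\newblock arXiv:quant-ph/0501081, 2005.

\bibitem[PSS$^+$16]{PSSTW16}
Vern~I. Paulsen, Simone Severini, Daniel Stahlke, Ivan~G. Todorov, and Andreas
Winter.
\newblock Estimating quantum chromatic numbers.
\newblock {\em Journal of Functional Analysis}, 270:2188--2222, 2016.

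\bibitem[SV17]{SV17}
Jamie Sikora and Antonios Varvitsiotis.
\newblock Linear conic formulations for two-party correlations and values of
nonlocal games.
\newblock {\em Mathematical Programming}, 162:431--463, 2017.

\bibitem[Zha12]{Zha12}
Shengyu Zhang.
\newblock Quantum strategic game theory.
\newblock In {\em Proceedings of the 3rd Innovations in Theoretical Computer
Science Conference}, pages 39--59, 2012.

\end{thebibliography}

\end{document}
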